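# Stochastic Separated Continuous Conic Programming: A Short Proof of the Duality Theorem

Claude

*Autonomous unpublished manuscript*

We give a short proof of Wang's duality theorem for *stochastic separated continuous conic programming* (SSCCP) with two stages and two scenarios. Assume Wang's compatibility conditions on the cones, costs, and initial states. If two ordinary conic programs, CP₁ and CP₂, have finite optimal values and one of them is strongly feasible, then the primal and dual discretizations with $m$ steps per stage differ in value by at most $\Gamma/m$, and strong duality holds. One sign in the published objective of CP₁ has to be corrected: an example shows that the bound is false with the printed sign. When both programs are strongly feasible, strong duality holds with either sign.

## 1. Introduction

Continuous conic programs describe systems controlled over a time interval under convex cone constraints. Wang [1] introduced a model in which the data change randomly at a time $T_1\in(0,T)$. Let $j=0$ denote the first stage, on $I_0=[0,T_1]$, and let $j=1,2$ denote the two scenarios, on $I_1=I_2=(T_1,T]$. With the probabilities absorbed into the costs, the model is

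$$
\begin{aligned}
(\mathrm{SSCCP})\quad\max\ &\sum_{j=0}^2\int_{I_j}\big[(\gamma_j+(T-t)c_j)'u_j(t)+d_j'x_j(t)\big]dt\\
\text{s.t. }\ &\alpha_j+ta_j-G\tilde U_j(t)-Fx_j(t)\in\mathcal K_{1j},\qquad b_j-Hu_j(t)\in\mathcal K_{2j},\\
&u_j(t)\in\mathcal K_{3j},\quad x_j(t)\in\mathcal K_{4j},\qquad t\in I_j .
\end{aligned}\tag{1}
$$

Here $\tilde U_0(t)=\int_0^tu_0$ and, for $j=1,2$, $\tilde U_j(t)=\tilde U_0(T_1)+\int_{T_1}^tu_j$ and $\alpha_j=\alpha_0+T_1(a_0-a_j)$. The variables are bounded measurable functions, and the $\mathcal K_{ij}$ are closed convex cones in Euclidean spaces. A prime denotes transposition, $\mathcal K^*$ a dual cone, and $v(\cdot)$ an optimal value.

The main result of [1], Theorem 11, bounds the gap between discretizations of (1) and of its dual, and deduces strong duality. Our proof rests on three observations.

1. Placed side by side on one time interval, the three branches form a single program whose dual has the same form.
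2. One identity gives both weak duality in continuous time and exact duality for the right-endpoint rule.
3. The discretizations of [1] use the trapezoidal rule, which differs from the right-endpoint rule by a boundary term. That term is the objective of CP₁ or CP₂, up to a constant and a factor.

The only outside result used is the Lagrange duality theorem in finite dimensions.

Section 2 reviews earlier work. Sections 3–5 contain the whole proof, with the assumptions in Section 3.1 and the result in Theorem 4. Section 6, which the proof does not use, deals with the misprinted sign. Section 7 concludes.

## 2. Literature Review

Continuous linear programs go back to Bellman [3], and the separated form to Anderson [4]. Pullan [5] bounded the optimal value between two discretizations, and Weiss [6] worked with a symmetric dual in reversed time. Wang, Zhang, and Yao [2] proved strong duality and an error bound for the one-stage conic problem, and Wang [1] extended these results to (1). Shindin and Weiss [7] treated linear problems with impulse controls by a related discretization.

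Both [1] and [7] pass through an auxiliary pair of exactly dual finite programs, and we keep that idea. Our pair $\mathcal P_h,\mathcal D_h$ with $h>0$ is the pair (61)–(62) of [1] in other coordinates. The programs CP₁, CP₂ and the form of $\Gamma$ also come from [1]. Rescaling stages to a common interval is a known device in optimal control; see Dmitruk and Kaganovich [8]. Al-Salih and Bohner [9] treat discrete and continuous separated linear programs together, using time scales.

What changes here is the route. We need no optimal solutions of the discretizations, so the two half-step partitions, the two further dual programs, and Lemmas 7–9 of [1] disappear. The block-matrix calculation (46)–(65) of [1] is replaced by the identities (7) and (8) below.

## 3. The Dual and Discretizations

### 3.1. The Dual

Put $I_1^*=I_2^*=[0,T-T_1]$ and $I_0^*=(T-T_1,T]$. The dual in [1] is

$$
\begin{aligned}
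(\mathrm{SSCCP}^*)\quad\min\ &\sum_{j=0}^2\int_{I_j^*}\big[(\alpha_j+(T-t)a_j)'p_j(t)+b_j'q_j(t)\big]dt\\
\text{s.t. }\ &G'\tilde Y_j(t)+H'q_j(t)-\gamma_j-tc_j\in\mathcal K_{3j}^*,\qquad F'p_j(t)-d_j\in\mathcal K_{4j}^*,\\
&p_j(t)\in\mathcal K_{1j}^*,\quad q_j(t)\in\mathcal K_{2j}^*,\qquad t\in I_j^*,
\end{aligned}\tag{2}
$$

where $\tilde Y_j(t)=\int_0^tp_j$ for $j=1,2$, and $\tilde Y_0(t)=(\tilde Y_1+\tilde Y_2)(T-T_1)+\int_{T-T_1}^tp_0$.

**Assumption (A).** We have $\mathcal K_{i0}\subseteq\mathcal K_{i1}\cap\mathcal K_{i2}$ for $i=1,\dots,4$, $\gamma_0=\gamma_1+\gamma_2$, and $c_0=c_1+c_2$. Initial states $\hat x_0,\hat q_1,\hat q_2$ are fixed, with

$$\alpha_0-F\hat x_0\in\mathcal K_{10},\quad \hat x_0\in\mathcal K_{40},\qquad H'\hat q_j-\gamma_j\in\mathcal K_{3j}^*,\quad \hat q_j\in\mathcal K_{2j}^*\quad(j=1,2).$$

The first sentence is a hypothesis of [1, Theorem 11]. The second is part of the definition of the discretizations in [1, (14), (27)].

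**Notation and Conventions.** Let $\tau_0=T_1$ and $\tau_1=\tau_2=T-T_1$. Reparametrize each $I_j$ and $I_j^*$ by $s\in(0,1]$, affinely and increasingly, and multiply $u_j$ and $p_j$ by $\tau_j$. This omits the instant $t=0$, which affects no optimal value: by (A), the constraints there are met by the initial states together with any later value of the control.

Stack the three branches, writing $u=(u_0,u_1,u_2)$ and so on. Let $G,F,H$ act blockwise, and set

$$
\begin{gathered}
\alpha=(\alpha_0,\ \alpha_0+T_1a_0,\ \alpha_0+T_1a_0),\qquad \gamma=(\gamma_0+\tau_1c_0,\ \gamma_1,\ \gamma_2),\\
a=(\tau_ja_j)_j,\quad b=(\tau_jb_j)_j,\quad c=(\tau_jc_j)_j,\quad d=(\tau_jd_j)_j,\\
\mathcal K_i=\mathcal K_{i0}\times\mathcal K_{i1}\times\mathcal K_{i2},\qquad N(z_0,z_1,z_2)=(0,z_0,z_0),\qquad E=GN.
\end{gathered}
$$

Subscripts on data continue to refer to (1).

Let $\mu_0$ be Lebesgue measure on $S_0=(0,1]$. For $h=1/m$, let $\mu_h$ give mass $h$ to each point of $S_h=\{h,2h,\dots,1\}$. In both cases put

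$$s^*=1+h-s,\qquad U(s)=\int_{(0,s]}u\,d\mu_h,\qquad Y(s)=\int_{(0,s]}p\,d\mu_h .$$

Consider the following programs, with constraints imposed for $s\in S_h$:

$$
\begin{aligned}
(\mathcal P_h)\quad\max\ &J_h=\int\big[(\gamma+s^*c)'u(s)+d'x(s)\big]d\mu_h\\
\text{s.t. }\ &\sigma_1(s):=\alpha+sa-GU(s)-EU(1)-Fx(s)\in\mathcal K_1,\\
&\sigma_2(s):=b-Hu(s)\in\mathcal K_2,\quad u(s)\in\mathcal K_3,\quad x(s)\in\mathcal K_4;
\end{aligned}\tag{3}
$$

$$
\begin{aligned}
(\mathcal D_h)\quad\min\ &J_h^*=\int\big[(\alpha+s^*a)'p(s)+b'q(s)\big]d\mu_h\\
\text{s.t. }\ &\sigma_3(s):=G'Y(s)+E'Y(1)+H'q(s)-\gamma-sc\in\mathcal K_3^*,\\
&\sigma_4(s):=F'p(s)-d\in\mathcal K_4^*,\quad p(s)\in\mathcal K_1^*,\quad q(s)\in\mathcal K_2^*.
\end{aligned}\tag{4}
$$

Then $\mathcal P_0$ is SSCCP and $\mathcal D_0$ is SSCCP\*. Moreover, $\mathcal D_h$ with its objective negated is itself a program of the form (3). It is obtained by the substitution

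$$
\begin{gathered}
(\alpha,a,b,\gamma,c,d)\to-(\gamma,c,d,\alpha,a,b),\qquad (G,E,F,H)\to-(G',E',H',F'),\\
(\mathcal K_1,\mathcal K_2,\mathcal K_3,\mathcal K_4)\to(\mathcal K_3^*,\mathcal K_4^*,\mathcal K_1^*,\mathcal K_2^*).
\end{gathered}\tag{5}
$$

Since $\mu_h([s,1])=s^*$, changing the order of integration gives

$$J_h=\gamma'U(1)+\int(c'U+d'x)\,d\mu_h.\tag{6}$$

**Proposition 1.** *For integrable $(u,x)$ and bounded measurable $(p,q)$,*

$$J_h^*-J_h=\int\big[p(s^*)'\sigma_1(s)+q(s^*)'\sigma_2(s)+u(s)'\sigma_3(s^*)+x(s)'\sigma_4(s^*)\big]d\mu_h.\tag{7}$$

*Hence $J_h\le J_h^*$ for feasible solutions. For $h>0$, the programs $\mathcal P_h$ and $\mathcal D_h$ are Lagrangian duals of each other.*

*Proof.* The reflection $s\mapsto s^*$ preserves $\mu_h$ and reverses order, so Fubini's theorem gives

$$\int p(s^*)'GU(s)\,d\mu_h=\int Y(s^*)'Gu(s)\,d\mu_h.$$

Thus the terms containing $G$ cancel in (7). Those containing $E,F,H$ cancel directly, and what remains is $J_h^*-J_h$. For feasible solutions all four products are nonnegative.

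Now let $h>0$. By (7), the Lagrangian $J_h+\int[p(s^*)'\sigma_1+q(s^*)'\sigma_2]\,d\mu_h$ equals $J_h^*-\int[u'\sigma_3(s^*)+x'\sigma_4(s^*)]\,d\mu_h$. Its supremum over $u(s)\in\mathcal K_3$, $x(s)\in\mathcal K_4$ is $J_h^*$ if $\sigma_3,\sigma_4$ lie in their cones, and $+\infty$ otherwise. The converse follows by (5). □

### 3.2. The Discretizations

Let $h=1/m$, $x^\circ=(\hat x_0,0,0)$, and $q^\circ=(0,\hat q_1,\hat q_2)$. The *extension* of a solution of $\mathcal P_h$ or $\mathcal D_h$ is defined by setting

$$x(0)=x^\circ+Nx(1),\qquad q(0)=q^\circ+N'q(1),$$

and taking $u,p$ constant on each $(s-h,s]$ and $x,q$ affine on each $[s-h,s]$, $s\in S_h$.

The discretization $\mathrm{SCP}_1(m)$ maximizes $J_0$ of the extension over the feasible set of $\mathcal P_h$. Likewise, $\mathrm{SCP}_2(m)$ minimizes $J_0^*$ of the extension over the feasible set of $\mathcal D_h$. These are the programs (13) and (26) of [1] with $m$ equal steps per stage; the control variables there are our $hu(s)$ and $hp(s)$.

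Define

$$L(W,\xi)=c'W+d'(\xi-N\xi),\qquad L^*(V,\eta)=a'V+b'(\eta-N'\eta).$$

**Lemma 2.** *Under (A), extensions of feasible solutions of $\mathcal P_h$ and $\mathcal D_h$ satisfy all constraints on $[0,1]$, and*

$$
J_0=J_h-\frac h2\big[L(U(1),x(1))-d'x^\circ\big],\qquad
J_0^*=J_h^*-\frac h2\big[L^*(Y(1),q(1))-b'q^\circ\big].\tag{8}
$$

*Proof.* Extension preserves the values of $U$ and $Y$ at the grid points. The functions $x,\sigma_1,q,\sigma_3$ are affine between grid points, and $u,\sigma_2,p,\sigma_4$ take no new values. By convexity it suffices to check the first four at $s=0$. Writing $\sigma_{ij}$ for block $j$ of $\sigma_i$, we have

$$
\begin{aligned}
x(0)&=(\hat x_0,\ x_0(1),\ x_0(1)),&\sigma_1(0)&=(\alpha_0-F\hat x_0,\ \sigma_{10}(1),\ \sigma_{10}(1)),\\
q(0)&=(q_1(1)+q_2(1),\ \hat q_1,\ \hat q_2),&\sigma_3(0)&=(\sigma_{31}(1)+\sigma_{32}(1),\ H'\hat q_1-\gamma_1,\ H'\hat q_2-\gamma_2).
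\end{aligned}\tag{9}
$$

The last formula uses $\gamma_0=\gamma_1+\gamma_2$ and $c_0=c_1+c_2$. All four vectors lie in their cones by (A), since $\mathcal K_{i0}\subseteq\mathcal K_{ij}$ implies $\mathcal K_{ij}^*\subseteq\mathcal K_{i0}^*$.

The function $\varphi=c'U+d'x$ is affine between grid points, so the trapezoidal rule is exact:

$$\int\varphi\,d\mu_0=\int\varphi\,d\mu_h-\frac h2\big(\varphi(1)-\varphi(0)\big).$$

With (6), this is the first formula in (8). The second follows by (5). □

## 4. Strong Feasibility

A finite conic program is *strongly feasible* if some solution satisfies every cone constraint in the interior of its cone. The two test programs use the constraints for $h=1$:

$$
\begin{aligned}
(\mathrm{CP}_1)\quad&\max\ L(W,\xi)&&\text{s.t. }(u(1),x(1))=(W,\xi)\text{ is feasible for }\mathcal P_1,\\
(\mathrm{CP}_2)\quad&\min\ L^*(V,\eta)&&\text{s.t. }(p(1),q(1))=(V,\eta)\text{ is feasible for }\mathcal D_1.
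\end{aligned}
$$

These are (31) and (32) of [1], except for one sign. The coefficient of $\xi_0$ in $L$ is $T_1d_0-(T-T_1)(d_1+d_2)$, and [1, (31)] prints its negative. Our sign is the one given by [1, (51)]; it is reversed by a slip in the last equality of [1, (64)]. Section 6 shows that the correction is necessary.

**Lemma 3.** *Assume (A), and let $h=1/m$.*

*(i) If $(u,x)$ is feasible for $\mathcal P_h$, then $(U(1),x(1))$ is feasible for $\mathrm{CP}_1$.*

*(ii) If $\mathrm{CP}_1$ is feasible, or strongly feasible, then so is $\mathcal P_h$.*

*The same statements hold for $\mathcal D_h$ and $\mathrm{CP}_2$.*

*Proof.* (i) Take the constraints on $\sigma_1$ and $x$ at $s=1$, and average those on $\sigma_2$ and $u$.

(ii) Extend a feasible solution of $\mathcal P_1$ by Lemma 2, and restrict it to $S_h$. The functions $u,\sigma_2$ are constant, so $U(s)=sU(1)$ for either measure. The functions $x,\sigma_1$ are affine on $[0,1]$ and lie in their cones. If they are interior at $s=1$, they are therefore interior at every $s>0$.

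The dual statements follow in the same way by (5). □

## 5. Strong Duality

We use the Lagrange duality theorem [10, Section 8.6, Theorem 1] in the following form. Let $\mathcal K,\mathcal C$ be closed convex cones in Euclidean spaces. If $\sup\{f'z: z\in\mathcal C,\ g-Az\in\mathcal K\}$ is finite and $g-Az\in\operatorname{int}\mathcal K$ for some $z\in\mathcal C$, then this supremum equals $\min_{y\in\mathcal K^*}\sup_{z\in\mathcal C}[f'z+y'(g-Az)]$.

**Theorem 4.** *Assume (A). Suppose that $\mathrm{CP}_1$ and $\mathrm{CP}_2$ have finite optimal values and that at least one of them is strongly feasible. Put*

$$\Gamma=\tfrac12\big[v(\mathrm{CP}_1)-v(\mathrm{CP}_2)-d'x^\circ+b'q^\circ\big].$$

*Then, for every $m\ge1$,*

$$0\le v(\mathrm{SCP}_2(m))-v(\mathrm{SCP}_1(m))\le\frac\Gamma m.\tag{10}$$

*Consequently, $v(\mathrm{SSCCP})=v(\mathrm{SSCCP}^*)$.*

*Proof.* Let $h=1/m$. By Lemma 3(ii), both $\mathcal P_h$ and $\mathcal D_h$ are feasible, and one is strongly feasible. Proposition 1 and Lagrange duality give

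$$v(\mathcal P_h)=v(\mathcal D_h)\in\mathbb R.\tag{11}$$

Lemma 2 and Proposition 1 give a chain of finite values,

$$v(\mathrm{SCP}_1(m))\le v(\mathrm{SSCCP})\le v(\mathrm{SSCCP}^*)\le v(\mathrm{SCP}_2(m)).\tag{12}$$

In (8), Lemma 3(i) gives $L\le v(\mathrm{CP}_1)$ and $L^*\ge v(\mathrm{CP}_2)$. Optimizing over feasible solutions, we obtain

$$
\begin{aligned}
v(\mathrm{SCP}_1(m))&\ge v(\mathcal P_h)-\tfrac h2\big[v(\mathrm{CP}_1)-d'x^\circ\big],\\
v(\mathrm{SCP}_2(m))&\le v(\mathcal D_h)-\tfrac h2\big[v(\mathrm{CP}_2)-b'q^\circ\big].
\end{aligned}
$$

Subtracting and using (11) proves the upper bound in (10). The lower bound is in (12), and letting $m\to\infty$ in (12) proves strong duality. □

Thus $\Gamma\ge0$, and any larger number serves as the positive constant in [1, Theorem 11]. The approximation algorithm of [1] is justified with this $\Gamma$: when $m\ge\Gamma/\delta$, the value of $\mathrm{SCP}_1(m)$ is within $\delta$ of $v(\mathrm{SSCCP})$.

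## 6. The Sign in CP₁

Write $\mathrm{CP}_1^-$ for the program with the printed sign. The printed theorem has two conclusions. We show that its rate is false and that its strong duality statement is true.

### 6.1. A Counterexample to the Printed Bound

**Proposition 5.** *There are data satisfying (A) for which $\mathrm{CP}_1^-$ and $\mathrm{CP}_2$ are strongly feasible with finite optimal values, but $v(\mathrm{SCP}_2(m))-v(\mathrm{SCP}_1(m))\ge m^{-3/4}/24$ for all $m$.*

*Proof. The data.* Take $T_1=1/4$, $T=17/4$, controls $(k,l,r)\in\mathcal K_{3j}=\mathbb R_+^3$, and states in $\mathcal K_{4j}=\mathbb R_+$. The two scenarios are identical. Set $a_j=0$, $c_j=0$, and

$$
\begin{gathered}
G(k,l,r)=-(0,k,l,0),\quad H(k,l,r)=-(0,k,l,r),\quad Fx=-(0,0,0,x),\\
\alpha_0=(1,-1,-1,0),\quad b_0=(9,0,0,0),\quad b_1=(1,0,0,0),\\
\gamma_0=2\gamma_1=(2,-2,1),\quad d_0=-1,\quad d_1=-3.
\end{gathered}
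$$

The remaining cones are

$$
\begin{aligned}
\mathcal K_{11}&=\{(e,A,B,x):6x\ge 2e/\rho-B/\rho^2+A/\rho^3\ \ \forall\rho\in(0,2]\},\\
\mathcal K_{10}&=\{(e,A,B,x):x\ge0,\ (e,A,B,x/2)\in\mathcal K_{11},\ x\ge2e/\rho+B/\rho^2\ \ \forall\rho\in(0,1]\},\\
\mathcal K_{21}&=\{(e,k,l,r):r\le e/\rho-\rho k+\rho^2l/2\ \ \forall\rho\in(0,2]\},\\
\mathcal K_{20}&=\{(e,k,l,r)\in\mathcal K_{21}:r\le e/(9\rho)+\rho^2l/2\ \ \forall\rho\in(0,1]\}.
\end{aligned}
$$

*The hypotheses.* The inclusions in (A) hold. The point $(1,-1,-1,x)$ is interior to $\mathcal K_{10}$ for large $x$, and $(1,0,0,0)$ is interior to $\mathcal K_{20}$. This supplies $\hat x_0$. It also shows that small positive controls and large states are strongly feasible for $\mathrm{CP}_1^-$, whose objective is $-\frac{95}4\xi_0-12(\xi_1+\xi_2)\le0$.

The vector $\ell_\rho=(1/\rho,-\rho,\rho^2/2,-1)$ lies in $\mathcal K_{21}^*$ for $\rho\in(0,2]$, and $H'\ell_\rho=(\rho,-\rho^2/2,1)$. We may therefore take $\hat q_j=\ell_2/2$. The point $V=0$, $\eta=(3\ell_1,\frac32\ell_1,\frac32\ell_1)$ is feasible for $\mathrm{CP}_2$, with $\sigma_3,\sigma_4$ strictly positive. All the cones are pointed, so their duals have interior points, and a small perturbation is strongly feasible. The objective of $\mathrm{CP}_2$ is the first coordinate of $\frac94\eta_0+\frac74(\eta_1+\eta_2)$, which is nonnegative.

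*The objective.* Work in the original time $t$, along one scenario $j$. Let $Z=(A,B)=(-1,-1)+\int_0^t(k,l)$, and let $X=x_0$ on $I_0$ and $X=6x_j$ on $I_j$. The objective is the mean over the two scenarios of

$$\Phi=\int_0^T(r-X)\,dt-(-2,2)'(Z(T)-Z(0)).$$

Put $\kappa=|4t-1|^{1/4}$, so that $|dt|=\kappa^3|d\kappa|$. Define $w=(0,\kappa^2/2)$ on $I_0$ and $w=(-\kappa,\kappa^2/2)$ on $I_j$. This function is absolutely continuous, with $w(T)=(-2,2)$. The constraints with $\rho=\kappa$ give

$$\delta_1:=1/\kappa+w'\dot Z-r\ge0,\qquad \delta_2:=X-2/\kappa+\dot w'Z\ge0.$$

Integrating the derivative of $w'Z$ and using $\int_0^T dt/\kappa=3$, we get

$$\Phi=-\frac52-\int_0^T(\delta_1+\delta_2)\,dt.\tag{13}$$

*The dual bound.* Take $X=1/\kappa$ and $r=3/(2\kappa)$, with $Z=(-\kappa^2,-\kappa)$ on $I_0$ and $Z=(0,\kappa)$ on $I_j$. The controls and states are nonnegative and integrable, and $\delta_1=\delta_2=0$. With $z=\rho/\kappa>0$, the other cone constraints reduce to the valid inequalities

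$$(z-1)^2\ge0,\quad z(1-z)(3z+1)\le1,\quad (z-1)^2(z+2)\ge0,\quad (z-3)^2(z+2)\ge0.$$

Proposition 1 allows integrable primal solutions, so Lemma 2 gives $v(\mathrm{SCP}_2(m))\ge-5/2$.

*The primal bound.* Consider the extension of a feasible solution of $\mathrm{SCP}_1(m)$, and put $\beta=-B(T_1)\le1$. The constraint $x_0(T_1)\ge2/\rho-\beta/\rho^2$ for all $\rho\in(0,1]$ forces $\beta>0$ and $x_0(T_1)\ge1/\beta$.

Halve the starting value of each second-stage state on its first affine piece. By the definition of $\mathcal K_{10}$, this preserves feasibility in SSCCP, and it raises the objective by $6x_0(T_1)/m$. On $I_0$ we have $B\le-\beta$, hence $\delta_2\ge\beta/\kappa^2-2/\kappa$. The integral of this lower bound over the part of $I_0$ where $\kappa\le\beta/2$ is $\beta^3/24$. By (13), the original objective is at most

$$-\frac52-\frac{\beta^3}{24}-\frac6{m\beta}\le-\frac52-\frac{m^{-3/4}}{24},$$

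as one sees by separating the cases $\beta\ge m^{-1/4}$ and $\beta<m^{-1/4}$. □

### 6.2. Strong Duality without Finite Test Values

The next statement does not involve the objectives of the test programs, so it applies with either sign. Bounding discrete solutions by means of a strictly feasible dual solution is also the method of [7, Section 4.3].

**Proposition 6.** *Assume (A), and let $\mathrm{CP}_1$ and $\mathrm{CP}_2$ both be strongly feasible. Then $v(\mathrm{SCP}_2(m))-v(\mathrm{SCP}_1(m))\to0$, and $v(\mathrm{SSCCP})=v(\mathrm{SSCCP}^*)$.*

*Proof.* Relations (11) and (12) did not use the finiteness of the test values. It thus suffices to prove $\limsup[v(\mathcal P_h)-v(\mathrm{SCP}_1(m))]\le0$ and its dual counterpart. Below, "bounded" means uniformly in $h=1/m$.

Let $(\bar u,\bar x)$ and $(\bar p,\bar q)$ be the strongly feasible solutions built in Lemma 3(ii), with slacks $\bar\sigma_i$. Their objective values are bounded, so $v(\mathcal P_h)$ is bounded. Choose a feasible $(u,x)$ with $J_h\ge v(\mathcal P_h)-h$, and put $W=U(1)$ and $\xi=x(1)$.

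Apply (7) to $(u,x)$ and $(\bar p,\bar q)$. Its four terms are nonnegative and have bounded sum. The slack $\bar\sigma_4$ is a fixed interior point. In $\bar\sigma_3(s^*)=(1-s^*)\bar\sigma_3(0)+s^*\bar\sigma_3(1)$, the point $\bar\sigma_3(1)$ is interior, and so is block $0$ of $\bar\sigma_3(0)$, by (9). An interior point $y$ of $\mathcal K^*$ satisfies $y'z\ge\varepsilon|z|$ on $\mathcal K$ for some $\varepsilon>0$. Hence

$$\int|x|\,d\mu_h,\qquad \int|U|\,d\mu_h\le\int s^*|u|\,d\mu_h,\qquad |W_0|$$

are bounded, and by (6) so is $\gamma'W$. Lemma 3(i) and Proposition 1 with $h=1$ bound $(\gamma+c)'W+d'\xi$ above. Also

$$T_1d_0'\xi_0\le\bar p_0'F\xi_0\le\bar p_0'(\alpha_0+T_1a_0-GW_0).$$

Therefore $M:=c'W+d'\xi+T_1d_0'\xi_0$ is bounded above.

Pass to a subsequence that realizes the upper limit and along which $W_0$ converges. Fix $\lambda\in(0,1)$ and form $(1-\lambda)(u,x)+\lambda(\bar u,\bar x)$. For this solution, a ball of fixed radius about $\sigma_{10}(1)$ lies in $\mathcal K_{10}$. Since $W_0$ converges, its terminal state $x_0(1)$ at one sufficiently late index remains feasible at all later indices. Substitute that fixed vector for $x_0(1)$. Then $d'Nx(1)$ is constant, and (8) yields

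$$v(\mathrm{SCP}_1(m))\ge(1-\lambda)J_h(u,x)+\lambda J_h(\bar u,\bar x)-\tfrac h2(1-\lambda)M-O(h).$$

Let $h\to0$ and then $\lambda\to0$.

The dual argument is the same under (5), with blocks $1,2$ in place of block $0$. These are the blocks passed on by $N'$, their constraints do not involve $E'$, and by (9) they are interior in $\bar\sigma_1(0)$. □

## 7. Conclusion and Future Work

Under (A) and the hypotheses of Theorem 4, the error bound for SSCCP follows from finite-dimensional duality and the boundary term of the trapezoidal rule. If one assumes only (A) and strong feasibility of both test programs, the gap still tends to zero, but it need not be $O(1/m)$. We leave open whether some slower power of $m$ always bounds it in that case.
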